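\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\def\E{\mathbb{E}}

\title{Truthful fair allocation at the presence of $k$ private types of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items when the agents' additive utility functions come from a public list of $k$ types, but each agent's own type is private.
We ask how much envy a deterministic truthful mechanism without money must leave.
For two agents, complete allocations, and normalized functions under which no item is worth more than $\alpha$,
the worst-case answer is $\Theta(\alpha \log k)$.
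This is exponentially better in $k$ than the $\Theta(\alpha\sqrt{k})$ obtained from discrepancy theory by ignoring the reports.
For two agents with unnormalized functions, we truthfully achieve envy-freeness up to $O(\log^2 k)$ items, and show that $\Omega(\log k)$ items can be necessary.
For $n$ agents with normalized functions, we truthfully give every agent its proportional share up to $O(n\alpha\log(nk))$.
When there are only two normalized types, truthfulness is compatible with envy-freeness up to one item (EF1) for every $n$,
but it raises the best approximation ratio for the social welfare among EF1 allocations from a constant to $\Theta(n)$.
\end{abstract}

\section{Introduction}
We study fair allocation to agents of a few types, in the situation where the allocator knows the types but not who is of which type.
Ma et al.~\cite{MCC25} considered two types of agents, such as individual and business investors,
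and gave constant-ratio algorithms for maximizing the social welfare among EF1 allocations.
Their algorithms take the type of every agent as input.
In such applications the utility functions may well be common knowledge, while the type of an agent is whatever it declares.
This leads to our question:
{\em if an agent can lie only about which of $k$ known types it has, how fair can a truthful mechanism be?}

There are $n \ge 2$ agents $a_1, \ldots, a_n$ and a set $M$ of $m$ indivisible items.
A {\em catalogue} is a public list $u_1, \ldots, u_k$ of $k \ge 2$ non-negative additive functions on $M$, called {\em types}.
It is {\em normalized} if $u_c(M) = 1$ for every $c$, and then we write $\alpha = \max_{c, g} u_c(g)$.
An {\em allocation} $(A_1, \ldots, A_n)$ consists of disjoint bundles, and it is {\em complete} if they cover $M$.
If $a_i$ has type $c$, its {\em envy} towards $a_j$ is $u_c(A_j) - u_c(A_i)$.
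The allocation is {\em envy-free up to $d$ items} (EF$d$) if every such envy can be made non-positive by deleting at most $d$ items from $A_j$.
The {\em social welfare} is the sum of the agents' values for their own bundles.

A {\em mechanism} for a catalogue is a function that maps each {\em profile} of reported types, in $\{1, \ldots, k\}^n$, to an allocation.
Thus mechanisms are deterministic and use no money.
Except in Subsection~\ref{sec:partial}, we require the allocations to be complete.
A mechanism is {\em truthful} if, whatever the others report, no agent gets a more valuable bundle by reporting a type other than its own.
Every guarantee in this paper is required to hold at every profile.

\subsection{Related work}
With known utility functions, Lipton et al.~\cite{LMM04} computed a complete EF1 allocation, whose envy is at most $\alpha$ in the normalized case.
Bu et al.~\cite{BLL22} studied the approximability of the maximum social welfare among EF1 allocations.
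For two normalized types, Ma et al.~\cite{MCC25} obtained the ratio $2$ for any $n$ and the ratio $\frac 53$ for $n = 3$.

Truthful mechanisms with small envy were studied in \cite{LMM04,CKK09}.
Amanatidis et al.~\cite{ABC17} characterized the truthful mechanisms for two agents who may report {\em any} positive additive function, and deduced that none guarantees EF1.
Babaioff and Manaker Morag~\cite{BM24} gave related negative results under additional axioms.
Truthfulness and EF1 are compatible for binary functions~\cite{HPP20}.
Randomized mechanisms that are truthful in expectation are studied in \cite{BT24,GNS25}, and the latter also considers few agent types.
We are not aware of earlier work on how the fairness of deterministic mechanisms depends on the size of an arbitrary finite domain.

The best general bound we know of for this question comes from mechanisms that ignore the reports.
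For two agents, Spencer's theorem~\cite{Spe85} gives one allocation with envy $O(\alpha\sqrt{k})$ under all $k$ types.
Manurangsi and Suksompong~\cite{MS22} gave a partition that is EF$d$ under all types, with $d = O(\sqrt{k})$.
For $k = 2$ one can take $d = 1$~\cite[Theorem~4.2]{BLL23}.

We use several known ideas.
Letting each agent choose from a fixed menu is the {\em picking mechanism} of \cite{ABC17}, and it appears for divisible items in Guo and Conitzer~\cite{GC10}.
Our menus are roundings of proper scoring rules~\cite{GR07}, which Freeman et al.~\cite{FWV24} used to divide divisible items truthfully.
Truncating a utility function at one of its largest values is taken from \cite{MS22}.
Our lower bound adapts the ``strong desire'' arguments of \cite{ABC17} to a finite domain in which all items are small.

\subsection{Our contribution and organization of the paper}
Section~\ref{sec:two} treats two normalized types, the setting of \cite{MCC25}.
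Here EF1 can be achieved truthfully, and the best approximation ratio lies between $n+1$ and $2n$.

The main results concern general $k$.
In Section~\ref{sec:norm}, for normalized functions, we give a truthful mechanism with envy $O(\alpha\log k)$ for two agents.
For $n$ agents, the same mechanism gives each a value of at least $\frac 1n - O(n\alpha\log(nk))$.
If $\alpha$ is small enough and items may be left unallocated, a variant gives each agent at least $\frac{1-\epsilon}n$ with envy $O(\alpha\log(nk)/\epsilon)$.
In Section~\ref{sec:unnorm}, for two agents with unnormalized functions, we truthfully achieve EF$d$ with $d = O(\log^2 k)$, regardless of $m$.
In Section~\ref{sec:lower}, we show for two agents that envy $\Omega(\alpha\log k)$, and hence $d = \Omega(\log k)$, can be unavoidable.
Section~\ref{sec:concl} lists what remains open.

The design idea is as follows.
If two agents have very different types, a scoring rule makes each prefer its own choice by a margin quadratic in the distance between the types,
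while the relevant rounding error is only linear in that distance.
If they have the same type there is no margin, so we calibrate every option to have a prescribed value for the type it is meant for.
In between, the error exceeds the margin by at most the value of $O(\log k)$ items.

We call a mechanism {\em efficiently constructible} if a randomized procedure finds it from the catalogue in an expected number of steps polynomial in $n, m, k$.
An arithmetic operation, a logarithm, or a uniform random draw counts as one step.
Randomness serves only to find the menus, which are then checked and fixed before any report is made.

\section{A $\Theta(n)$-approximation for two types with normalized functions}
\label{sec:two}
At a given profile, let $SOL$ be the social welfare of the returned allocation and $OPT$ the maximum social welfare of an EF1 allocation.

\begin{theorem}
\label{thm:two}
For every catalogue of two normalized types, there is a polynomial-time truthful EF1 mechanism with $OPT/SOL \le 2n$.
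For every $n \ge 2$ and $\delta > 0$, there is such a catalogue on which every truthful EF1 mechanism has $OPT/SOL > n + 1 - \delta$ at some profile.
\end{theorem}
\begin{proof}
We first recall why some partition is EF1 under both types, a fact contained in \cite{BLL23}.
Add worthless items so that $n$ divides $m$.
For each type, sort the items by non-increasing value and cut the list into blocks of $n$ items.
Viewing an item as an edge between its two blocks gives an $n$-regular bipartite multigraph, which splits into perfect matchings $S_1, \ldots, S_n$.
Under either type, the item of $S_i$ in any block is worth at least the item of $S_j$ in the next block.
So every assignment of these $n$ parts to the agents is EF1.

Give $a_1$ its best part according to its report, and hand out the remaining parts in index order.
This is truthful, $SOL \ge \frac 1n$, and $OPT \le u_1(M) + u_2(M) = 2$.

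For the lower bound, take $n$ items $g_1, \ldots, g_n$, along which both types are positive and strictly decreasing.
Let $u_1(g_1) \ge 1 - \epsilon$, and let $|u_2(g) - \frac 1n| \le \epsilon$ for all $g$.
A complete EF1 allocation gives each agent exactly one item.
Let $a_i$ receive $g_1$ when everyone reports type $1$.
If $a_i$ alone has type $2$, then by truthfulness it still receives $g_1$.
At this profile, $SOL \le \frac 1n + 2\epsilon$ and $OPT \ge 1 + \frac 1n - 2\epsilon$.
The ratio of these bounds tends to $n+1$ as $\epsilon \to 0$.
\end{proof}

In particular, the algorithms of \cite{MCC25} for normalized functions can be manipulated under any deterministic tie-breaking rule.
Assigning $S_1, \ldots, S_n$ uniformly at random gives expected welfare $1$, and so recovers the ratio $2$ in expectation.

\section{A logarithmic bound for normalized functions}
\label{sec:norm}
For large $k$, no single partition serves all types, as the following standard example shows.

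\begin{remark}
\label{rem:blind}
Let $n = 2$, let $m = k$ be a power of two, and let $H$ be a Hadamard matrix with an all-ones row.
Let type $c$ be uniform on $S_c = \{g: H_{cg} = 1\}$, so that $\alpha = 2/k$.
Encode an allocation by $\chi \in \{-1, 1\}^M$.
Since $\|H\chi\|^2 = k^2$, some $c$ has $|2\chi(S_c) - \chi(M)| \ge \sqrt{k}$.
Thus $|\chi(S_c)|$ or $|\chi(M)|$ is at least $\sqrt{k}/3$, and a mechanism that ignores the reports has envy at least $\alpha\sqrt{k}/6$ at some profile.
\end{remark}

We use the following form of Bernstein's inequality.

\begin{lemma}
\label{lem:tail}
Let $X$ be a sum of independent random variables, each within $\gamma$ of its mean, with total variance at most $\sigma^2$.
If $0 < \lambda \le 1/\gamma$, then $\E e^{\pm\lambda(X - \E X)} \le e^{\lambda^2\sigma^2}$.
Hence each of the two events $\pm(X - \E X) > \lambda\sigma^2 + \ell/\lambda$ has probability at most $e^{-\ell}$.
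\end{lemma}
\begin{proof}
Apply $e^y \le 1 + y + y^2$, valid for $|y| \le 1$, to each centered term, and then use Markov's inequality.
\end{proof}

\subsection{Producing a calibrated menu}
All our remaining mechanisms rest on one procedure.
We state it with weights, so that it also serves Section~\ref{sec:unnorm}.
Its {\em data} are:
\begin{enumerate}
\parskip=0pt
\item weights $\mu_g \in [0,1]$ for $g \in M$;
\item non-negative additive functions $p_1, \ldots, p_k$ with $\sum_g \mu_g p_c(g) = 1$ for every $c$;
\item bounds $\beta_c \ge \max_g p_c(g)$, whose minimum and maximum are denoted $\beta_{\min}$ and $\beta_{\max}$;
\item numbers $R \ge \beta_{\max}/\beta_{\min}$, $\rho \ge 1$ and $\ell \ge 1$.
\end{enumerate}
From the data we define $\Lambda = \ln(1+R)$ and
\begin{equation}
\label{eq:data}
K = 400\rho\ell\Lambda, \qquad
\varphi(x) = \frac 1{4\Lambda}\int_0^x \ln\Bigl(1 + \frac y{\beta_{\min}}\Bigr)dy, \qquad
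V_c = \frac 12 + \sum_g \mu_g\varphi(p_c(g)).
\end{equation}
Note that $0 \le \varphi' \le \frac 14$ on $[0, \beta_{\max}]$,
and that $\varphi'' \ge \frac 1{8\Lambda\beta}$ on $[0, \beta]$ whenever $\beta \ge \beta_{\min}$.

\begin{definition}
\label{def:menu}
A random pair $(B, C)$ of subsets of $M$, not necessarily disjoint, is {\em admissible} if different items are placed independently and every item $g$ satisfies
\[
\Pr[g \in C] = \mu_g \quad\mbox{and}\quad \Pr[g \in B]\Pr[g \notin B] \le \rho\mu_g.
\]
The {\em score} of $Y \subseteq C$ for type $c$ is $s_c(Y) = p_c(Y) + p_c(B) - \E p_c(B)$.

A {\em menu} is a list of {\em options} $Y_1, \ldots, Y_k \subseteq C$.
It is {\em calibrated} if, for all $b$ and $c$,
\[
s_c(Y_c) \ge V_c - (K+1)\beta_c \quad\mbox{and}\quad s_c(Y_b) \le V_c + K\beta_c.
\]
\end{definition}

The targets $V_c$ depend only on the data, and not on $(B, C)$.
Hence menus built for different agents from different items offer each type nearly the same best score.
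The procedure {\sc Menu} is described in Algorithm~\ref{alg:menu}.

\begin{algorithm}
\caption{{\sc Menu} for computing a calibrated menu}
\label{alg:menu}
{\bf Input:} The data and an admissible pair $(B, C)$.

{\bf Output:} A menu $Y_1, \ldots, Y_k$, or failure.
\begin{algorithmic}[1]
\State Draw $\tau_g$ uniformly from $[0,1]$ for every $g$, independently of everything else;
\For{($b = 1, \ldots, k$)}
\State for $0 \le t \le \frac 34$, define $Y_b(t) = \{g \in C: \tau_g \le t + \varphi'(p_b(g))\}$;
\State let $Y_b$ be the largest set $Y_b(t)$ with $\frac 18 \le t \le \frac 34$ and $s_b(Y_b(t)) \le V_b - K\beta_b$;
\State if there is no such set, report failure;
\EndFor
\State return $Y_1, \ldots, Y_k$.
\end{algorithmic}
\end{algorithm}

We first compare the scores of two types along the whole chain $Y_b(t)$.

\begin{lemma}
\label{lem:compare}
Fix $b \ne c$ and let $\beta = \max\{\beta_b, \beta_c\}$.
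With probability at least $1 - 2e^{-\ell}$,
\[
s_c(Y_b(t)) - s_b(Y_b(t)) \le V_c - V_b + K\beta \quad\mbox{for all } t \in [\tfrac 18, \tfrac 34].
\]
\end{lemma}
\begin{proof}
Let $\Delta = p_c - p_b$ and $Q = \sum_g \mu_g\Delta(g)^2$.
Then $|\Delta(g)| \le \beta$ and $\sum_g \mu_g\Delta(g) = 0$.
The left-hand side equals $X + tN(t)$, where
\[
X = \Delta(B) - \E\Delta(B) + \Delta(Y_b(0)), \qquad
N(t) = \frac 1t\Delta\bigl(Y_b(t) \setminus Y_b(0)\bigr).
\]
We bound the two parts using $\lambda = 1/(192\rho\Lambda\beta)$, which is less than $1/(8\beta)$ since $\Lambda \ge \ln 2$.

By Taylor's theorem and the lower bound on $\varphi''$,
\begin{equation}
\label{eq:margin}
\E X = \sum_g \mu_g\Delta(g)\varphi'(p_b(g)) \le V_c - V_b - \frac Q{16\Lambda\beta}.
\end{equation}
The term of $X$ belonging to $g$ is within $2\beta$ of its mean, and its variance is at most $2\Delta(g)^2(\rho\mu_g + \mu_g) \le 4\rho\mu_g\Delta(g)^2$.
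By Lemma~\ref{lem:tail}, except with probability $e^{-\ell}$,
\begin{equation}
\label{eq:X}
X \le \E X + 4\rho\lambda Q + \ell/\lambda.
\end{equation}

Since $t + \varphi'(p_b(g)) \le 1$, item $g$ lies in $Y_b(t) \setminus Y_b(0)$ with probability exactly $\mu_g t$.
So $\E N(t) = 0$.
Moreover, given the sets $Y_b(t') \setminus Y_b(0)$ for all $t' \in [t, \frac 34]$,
each item of $Y_b(t) \setminus Y_b(0)$ lies in $Y_b(t'')$ with probability $t''/t$, for $0 < t'' < t$.
Therefore $N(t)$ is a martingale as $t$ decreases from $\frac 34$ to $\frac 18$.
Its final value $N(\frac 18)$ is a sum of independent terms, each within $8\beta$ of its mean, with total variance at most $8Q$.
Lemma~\ref{lem:tail} gives $\E e^{\lambda N(1/8)} \le e^{8\lambda^2Q}$.
We apply Doob's maximal inequality to the submartingale $e^{\lambda N(t)}$; by right-continuity it suffices to consider rational $t$.
Except with probability $e^{-\ell}$,
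\begin{equation}
\label{eq:N}
N(t) \le 8\lambda Q + \ell/\lambda \quad\mbox{for all } t \in [\tfrac 18, \tfrac 34].
\end{equation}

Combining Eqs.~(\ref{eq:margin})--(\ref{eq:N}), and using $t \le 1 \le \rho$, we obtain
\[
X + tN(t) \le V_c - V_b - \frac Q{16\Lambda\beta} + 12\rho\lambda Q + \frac{2\ell}\lambda
= V_c - V_b + 384\rho\ell\Lambda\beta,
\]
which is at most $V_c - V_b + K\beta$.
\end{proof}

\begin{lemma}
\label{lem:menu}
If $K\beta_{\max} \le \frac 1{32}$, then {\sc Menu} returns a calibrated menu with probability at least $1 - 2k^2e^{-\ell}$,
over the choice of $(B, C)$ and $\tau$.
\end{lemma}
\begin{proof}
Fix $b$. We have
\[
\E s_b(Y_b(t)) - V_b = t - \frac 12 + \sum_g \mu_g\bigl(p_b(g)\varphi'(p_b(g)) - \varphi(p_b(g))\bigr).
\]
The last sum lies in $[0, \frac 14]$, because $0 \le \varphi(x) \le x\varphi'(x) \le x/4$ on $[0, \beta_{\max}]$.
So the displayed quantity is at most $-\frac 18$ for $t = \frac 18$, and at least $\frac 14$ for $t = \frac 34$.

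The terms of $s_b(Y_b(t))$ are within $2\beta_b$ of their means, with total variance at most $4\rho\sum_g \mu_g p_b(g)^2 \le 4\rho\beta_b$.
For $\lambda = 1/(64\rho\beta_b)$, the deviation in Lemma~\ref{lem:tail} is $\frac 1{16} + 64\rho\ell\beta_b \le \frac 1{16} + K\beta_b \le \frac 3{32}$.
Hence, except with probability $2e^{-\ell}$,
\[
s_b(Y_b(\tfrac 18)) \le V_b - \tfrac 1{32} \le V_b - K\beta_b < s_b(Y_b(\tfrac 34)).
\]
With probability one the chain grows one item at a time, and an item raises $s_b$ by at most $\beta_b$.
So $Y_b$ exists and
\begin{equation}
\label{eq:own}
V_b - (K+1)\beta_b \le s_b(Y_b) \le V_b - K\beta_b.
\end{equation}

By the union bound, with probability at least $1 - 2k^2e^{-\ell}$, Eq.~(\ref{eq:own}) holds for all $b$ and the inequality of Lemma~\ref{lem:compare} holds for all $b \ne c$.
Adding them gives
$s_c(Y_b) \le V_c + K\max\{\beta_b, \beta_c\} - K\beta_b \le V_c + K\beta_c$.
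\end{proof}

\subsection{Complete allocations}
The mechanism {\sc Cycle}, described in Algorithm~\ref{alg:cycle}, arranges the agents in a cycle, with indices modulo $n$.
Each agent starts with a bundle and takes one option out of the bundle of the next agent.
The data are
\begin{equation}
\label{eq:cycle}
\mu_g = \tfrac 1n, \quad p_c = nu_c, \quad \beta_c = n\alpha, \quad R = 1, \quad \rho = n, \quad \ell = \ln(4nk^2),
\end{equation}
so that $K = O(n\log(nk))$.
Here and below, ties between options are broken by index.

\begin{algorithm}
\caption{{\sc Cycle} for normalized utility functions}
\label{alg:cycle}
{\bf Input:} A normalized catalogue with $Kn\alpha \le \frac 1{32}$. The reports are read only in Line 5.

{\bf Output:} A complete allocation.
\begin{algorithmic}[1]
\Repeat
\State put each item independently and uniformly into one of $B_1, \ldots, B_n$;
\State for each $i$, build the menu of $a_i$ by {\sc Menu} on $(B, C) = (B_1 \cup \cdots \cup B_i, \ B_{i+1})$;
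\Until{(all $n$ menus are calibrated)}
\State for each $i$, let $Y^i$ be the best option in the menu of $a_i$ under its reported type;
\State return the allocation $A_i = (B_i \setminus Y^{i-1}) \cup Y^i$, for $i = 1, \ldots, n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:norm}
For every normalized catalogue, there is an efficiently constructible truthful mechanism that allocates all items
and gives every agent a value of at least $\frac 1n - O(n\alpha\log(nk))$.
For $n = 2$, its envy is $O(\alpha\log k)$.
\end{theorem}
\begin{proof}
If $Kn\alpha > \frac 1{32}$, then $\frac 1n - 32K\alpha < 0$ and any fixed complete allocation will do.
Otherwise we use {\sc Cycle}.
The pairs in Line 3 are admissible since $\rho\mu_g = 1$.
By Lemma~\ref{lem:menu}, each round of the loop succeeds with probability at least $1 - 2nk^2e^{-\ell} = \frac 12$.

The allocation is complete.
The report of $a_i$ affects its bundle only through $Y^i$, which is disjoint from $B_i$.
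Reporting the true type selects a best option, so the mechanism is truthful.

Let $a_i$ have type $c$.
The score for the menu of $a_j$ is $s^j_c(Y) = p_c(Y) + p_c(B_1 \cup \cdots \cup B_j) - j$.
This formula gives $p_c(Y)$ both for $j = n$ and for $j = 0$, so it agrees with the cyclic indexing.
Thus
\[
p_c(A_i) = p_c(B_i) - p_c(Y^{i-1}) + p_c(Y^i) = 1 + s^i_c(Y^i) - s^{i-1}_c(Y^{i-1}).
\]
Since $Y^i$ is a best option for type $c$, we have $s^i_c(Y^i) \ge V_c - (K+1)n\alpha$.
Whichever option $a_{i-1}$ takes, $s^{i-1}_c(Y^{i-1}) \le V_c + Kn\alpha$.
Hence $u_c(A_i) \ge \frac 1n - (2K+1)\alpha$.

For $n = 2$, the envy of $a_i$ equals $1 - 2u_c(A_i)$, which gives the last claim.
\end{proof}

\subsection{Partial allocations}
\label{sec:partial}
If a small part of the value may be left unallocated, then calibrated menus bound the envy for any number of agents.

\begin{theorem}
\label{thm:partial}
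Let $0 < \epsilon < 1$.
For every normalized catalogue with $\alpha \le \epsilon^2/(9000\,n\ln(4nk^2))$,
there is an efficiently constructible truthful mechanism, returning partial allocations,
that gives every agent a value of at least $\frac{1-\epsilon}n$ and has envy $O(\alpha\log(nk)/\epsilon)$.
\end{theorem}
\begin{proof}
Put each item independently into one of $2n$ disjoint sets: into each $B_i$ with probability $\frac{1-\epsilon}n$, and into each $C_i$ with probability $\frac\epsilon n$.
Take the data
\[
\mu_g = \tfrac\epsilon n, \quad p_c = \tfrac n\epsilon u_c, \quad \beta_c = \tfrac{n\alpha}\epsilon, \quad R = 1, \quad \rho = \tfrac 1\epsilon, \quad \ell = \ln(4nk^2).
\]
Every pair $(B_i, C_i)$ is admissible, $K < 278\ell/\epsilon$, and $K\beta_c \le \frac 1{32}$.
So with probability at least $\frac 12$, all $n$ menus built on these pairs are calibrated.
Fix such menus, and give $a_i$ the set $B_i$ together with its best option $Y^i$.
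This is truthful.

For all $c$ and $j$, we have $u_c(A_j) = \frac{1-\epsilon}n + \frac\epsilon n s^j_c(Y^j)$, where $s^j_c$ is the score for $(B_j, C_j)$.
If $a_i$ has type $c$, then $s^i_c(Y^i) \ge V_c - (K+1)\beta_c > 0$, while $s^j_c(Y^j) \le V_c + K\beta_c$ for every $j$.
So $u_c(A_i) \ge \frac{1-\epsilon}n$, and the envy is at most $(2K+1)\alpha$.
\end{proof}

\section{Envy-freeness up to $O(\log^2 k)$ items for two agents with unnormalized functions}
\label{sec:unnorm}
Envy at most $d\alpha$ does not imply EF$d$, since the envied bundle may contain no item of value close to $\alpha$.
We therefore measure each type on its own scale.
The logarithm in $\varphi$ allows these scales to differ by a factor $R$ at a cost of only $\ln(1+R)$, and we arrange that $R = 2k$.
Set
\[
\rho = 3, \quad R = 2k, \quad \ell = \lceil\ln(16k^2)\rceil, \quad K = 1200\,\ell\ln(2k+1), \quad L = \lceil 192K\rceil = O(\log^2 k).
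\]

A type with at most $L$ items of positive value satisfies the EF$L$ condition in every allocation.
We leave such types out of the construction, although agents of these types still choose from the menus.
If no type remains, any fixed complete allocation will do.

For each remaining type $c$, let $T_c$ consist of its $L$ most valuable items, listed by non-increasing value.
Scale $u_c$ so that the last of them has value $1$, and write
\[
u_c = w_c + e_c, \quad\mbox{where } w_c(g) = \min\{u_c(g), 1\}.
\]
Thus $w_c = 1$ on $T_c$. The {\em excess} $e_c$ is non-negative, is non-increasing along $T_c$, and vanishes outside $T_c$.

Let $T = \bigcup_c T_c$, and let $z$ be a vertex of the polytope
\begin{equation}
\label{eq:poly}
\Bigl\{z \in [0,1]^M: \ z_g = \tfrac 12 \mbox{ for } g \in T, \ \ \sum_g z_gw_c(g) = \tfrac 12 w_c(M) \mbox{ for all } c\Bigr\}.
\end{equation}
The polytope contains the all-$\frac 12$ vector, and a vertex has at most $k$ fractional coordinates outside $T$.
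We complete the data by
\[
\mu_g = \tfrac 13\min\{z_g, 1 - z_g\}, \quad W_c = \sum_g \mu_gw_c(g), \quad p_c = w_c/W_c, \quad \beta_c = 1/W_c.
\]
Since $L/6 \le W_c \le (kL + k)/6$, we have $\beta_{\max}/\beta_{\min} \le 2k$ and $K\beta_{\max} \le \frac 1{32}$.

The mechanism {\sc Pair}, described in Algorithm~\ref{alg:pair}, gives $a_i$ a fixed set $F_i$ and lets it choose from a pool $C_i$.
The rest of this pool goes to the other agent.

\begin{definition}
\label{def:spread}
A partition $(F_1, F_2, C_1, C_2)$ of $M$ is {\em well-spread} if, for every $c$ and for $i = 1, 2$,
\begin{enumerate}
\parskip=0pt
\item $|F_i \cap T_c| \ge L/4$;
\item $|C_i \cap P| \le |F_i \cap P| + 2\ell$ for every prefix $P$ of $T_c$.
\end{enumerate}
\end{definition}

\begin{algorithm}
\caption{{\sc Pair} for two agents with unnormalized utility functions}
\label{alg:pair}
{\bf Input:} A catalogue, with $z$ and the data as above. The reports are read only in Line 7.

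{\bf Output:} A complete allocation.
\begin{algorithmic}[1]
\Repeat
\State put each $g$ independently into $F_1, F_2, C_1, C_2$ with probabilities $z_g - \mu_g$, $1 - z_g - \mu_g$, $\mu_g$, $\mu_g$;
\State build the menu of $a_1$ by {\sc Menu} on $(B, C) = (F_1 \cup C_2, \ C_1)$;
\State build the menu of $a_2$ by {\sc Menu} on $(B, C) = (\emptyset, \ C_2)$;
\Until{(the partition is well-spread and both menus are calibrated)}
\State for all $i$ and $c$, add the first $2\ell$ items of $C_i \cap T_c$ (all of them, if fewer) to option $c$ of $a_i$;
\State for $i = 1, 2$, let $Y^i$ be the best enlarged option of $a_i$ under its reported type;
\State return $A_1 = F_1 \cup Y^1 \cup (C_2 \setminus Y^2)$ and $A_2 = F_2 \cup Y^2 \cup (C_1 \setminus Y^1)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:round}
Each round of the loop in {\sc Pair} succeeds with probability at least $\frac 12$.
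\end{lemma}
\begin{proof}
An item lies in $F_1 \cup C_2$ with probability $z_g$, and $z_g(1 - z_g) \le 3\mu_g$.
So both pairs are admissible, and Lemma~\ref{lem:menu} applies to them.

An item of $T_c$ lies in $F_i$ with probability $\frac 13$ and in $C_i$ with probability $\frac 16$.
By Hoeffding's inequality, the first condition of Definition~\ref{def:spread} fails for given $c, i$ with probability at most $e^{-L/72} \le e^{-\ell}$.
As the prefix $P$ grows, $2^{|C_i \cap P| - |F_i \cap P|}$ is a martingale starting at $1$, because $\frac 16 \cdot 2 + \frac 13 \cdot \frac 12 + \frac 12 = 1$.
By Doob's inequality, the second condition fails with probability at most $2^{-2\ell} \le e^{-\ell}$.
The total failure probability is at most $(4k^2 + 4k)e^{-\ell} \le \frac 12$.
\end{proof}

\begin{theorem}
\label{thm:unnorm}
For two agents and every catalogue of $k$ types, there is an efficiently constructible truthful mechanism
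that always returns a complete EF$L$ allocation, where $L = O(\log^2 k)$.
\end{theorem}
\begin{proof}
{\sc Pair} returns a complete allocation, and it is truthful for the same reason as {\sc Cycle}.
Let $s^1_c$ and $s^2_c$ be the scores for the two menus.
By Eq.~(\ref{eq:poly}), $\E w_c(F_1 \cup C_2) = \frac 12 w_c(M)$.
So for any two options $Y^1, Y^2$, the allocation in Line 8 satisfies
\begin{equation}
\label{eq:half}
w_c(A_1) - \tfrac 12 w_c(M) = W_c\bigl(s^1_c(Y^1) - s^2_c(Y^2)\bigr) = \tfrac 12 w_c(M) - w_c(A_2).
\end{equation}

Let $a_i$ have one of the remaining types $c$, and let $a_j$ be the other agent.
Let $D$ be the bundle that $a_i$ would receive if it took its enlarged option $c$ while $a_j$ kept its choice.
Enlarging an option raises its $w_c$-value by an amount between $0$ and $2\ell$.
Since the menus were calibrated and $W_c\beta_c = 1$, Eq.~(\ref{eq:half}) gives
\begin{equation}
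\label{eq:D}
w_c(D) \ge \tfrac 12 w_c(M) - (2K + 1 + 2\ell) \ge \tfrac 12 w_c(M) - 3K.
\end{equation}

The agent chooses by $u_c$ rather than $w_c$, so we must bound how much $w_c$-value it gives up in exchange for excess.
The set $A_i \setminus D$ lies in $C_i$ and avoids the first $2\ell$ items of $C_i \cap T_c$.
By the second condition of Definition~\ref{def:spread}, the $(2\ell + r)$-th item of $C_i \cap T_c$, if it exists, comes after the $r$-th item of $F_i \cap T_c$.
Hence $e_c(A_i \setminus D) \le e_c(F_i) \le e_c(D)$.
Together with $u_c(A_i) \ge u_c(D)$, this yields
\[
w_c(A_i) \ge w_c(D) + e_c(D) - e_c(A_i) \ge w_c(D) - e_c(D).
\]
Finally, $A_j \supseteq F_j$ contains at least $L/4$ items of $T_c$, and $u_c = w_c$ outside $T_c$.
Using Eq.~(\ref{eq:D}),
\begin{eqnarray*}
u_c(A_j \setminus T_c) & \le & w_c(M) - w_c(A_i) - L/4 \\
& \le & w_c(M) - w_c(D) + e_c(D) - L/4 \\
& \le & w_c(D) + e_c(D) + 6K - L/4 \ \le \ u_c(D) \ \le \ u_c(A_i).
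\end{eqnarray*}
Since $|T_c| = L$, the allocation is EF$L$.
\end{proof}

\section{A catalogue to show the tightness of $\log k$}
\label{sec:lower}
In this section $n = 2$, and $m$ is a positive multiple of $160$.
A set is {\em large} if it has at least $m/160$ items.
Consider any ordered partition of $M$ into at most four {\em classes} $S_1, S_2, \ldots$, in which $S_1$ is large and the other classes may be empty.
The type $\langle S_1, S_2, \ldots\rangle$ gives each item of $S_r$ the weight $m^{-2(r-1)}$, and is then normalized.
The catalogue consists of all these types, so $k \le 4^m$ and $\alpha \le 160/m$.

Every item has positive value and is worth more than all items of later classes together.
We call each union $S_1 \cup \cdots \cup S_r$ a {\em head} of the type.

Fix a truthful mechanism for this catalogue.
A bundle is {\em obtainable} for an agent against a report of the other if some report of its own yields exactly that bundle.
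Against any fixed report, truthfulness implies:
\begin{itemize}
\parskip=0pt
\item[(P1)] If an obtainable bundle contains a head of the agent's type, then the bundle it receives contains that head.
Indeed, a bundle that misses an item of a head is worth less than the head.
\item[(P2)] No obtainable bundle strictly contains another.
Otherwise, a type that receives the smaller one would misreport.
\end{itemize}

The next lemma says that an agent cannot protect an item by reordering its own bundle.

\begin{lemma}
\label{lem:take}
Suppose that at some profile one agent, the holder, receives $X$, and the other, the taker, receives $Y$.
Let $g \in X$, and let $Y_0 \subseteq Y$ be large.
If the taker can obtain a superset of $Y_0 \cup \{g\}$ against some report that has $X$ as a head, then it can do so against every such report.
\end{lemma}
\begin{proof}
We write profiles with the holder's report first.
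Let $v$ be the report in the hypothesis, and let $v'$ be any report with head $X$.
If the holder switches to $v'$ in the original profile, it still receives exactly $X$, by (P1) and (P2).
So $Y$ is obtainable against $v'$.

Let $q = \langle Y_0, \{g\}, Y \setminus Y_0, X \setminus \{g\}\rangle$.
At $(v', q)$, the taker receives all of $Y_0$ by (P1).
Suppose it does not receive $g$.
Its bundle is worth at least as much as $Y$, so it contains $Y$, and it equals $Y$ by (P2).
Then $X$ is obtainable for the holder against $q$, and by (P1) the holder receives $g \in X$ at $(v, q)$.
But $Y_0 \cup \{g\}$ is a head of $q$, so by the hypothesis and (P1) the taker also receives $g$ at $(v, q)$.
This contradiction shows that the taker receives $Y_0 \cup \{g\}$ at $(v', q)$.
\end{proof}

\begin{lemma}
\label{lem:split}
Suppose the mechanism has envy at most $\frac 1{20}$ at every profile.
\begin{enumerate}
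\parskip=0pt
\item Each agent receives at least a $0.45$ fraction of the items in its first class.
\item Let $S, S'$ be disjoint, with $|S| = 2r$ and $|S'| = r$.
If one agent has first class $S$ and the other has first class $S \cup S'$, then the latter receives at least $r/4$ items from each of $S$ and $S'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each agent receives a value of at least $\frac{19}{40}$, and the items outside its first class $S_1$ are together worth at most $\frac 1m < \frac 1{40}$.
An item of $S_1$ is worth at most $1/|S_1|$, which proves the first claim.
For the second, the latter agent receives at least $1.35r$ items of $S \cup S'$.
At most $r$ of them lie in $S'$, and at most $1.1r$ lie in $S$ because the former agent receives at least $0.9r$ items of $S$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For two agents, every truthful mechanism that allocates all items for the above catalogue has envy greater than $\frac 1{20}$ at some profile.
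Consequently, for every sufficiently large $k$, there is a normalized catalogue of at most $k$ types
on which every such mechanism has envy $\Omega(\alpha\log k)$, and can guarantee EF$d$ only if $d = \Omega(\log k)$.
\end{theorem}
\begin{proof}
Assume that the envy is always at most $\frac 1{20}$.
We find an item that each agent can take from the other.

Let $(X, Y)$ be the allocation when both agents report $\langle M\rangle$.
By Lemma~\ref{lem:split}, $|X|, |Y| \ge 0.45m$.
Choose $S \subseteq X$ and $S' \subseteq Y$ with $|S| = 2m/5$ and $|S'| = m/5$.
Let $(X', Y')$ be the allocation when
\[
a_1 \mbox{ reports } \langle S, X \setminus S, Y\rangle \quad\mbox{and}\quad a_2 \mbox{ reports } \langle S \cup S', M \setminus (S \cup S')\rangle.
\]
By Lemma~\ref{lem:split}, each of $X \cap X'$, $X \cap Y'$ and $Y_0 = Y \cap Y'$ has at least $m/20$ items.

Next choose $U \subseteq X \cap Y'$ and $U' \subseteq X \cap X'$ with $|U| = m/20$ and $|U'| = m/40$.
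Consider the profile where
\[
a_1 \mbox{ reports } \langle U \cup U', M \setminus (U \cup U')\rangle \quad\mbox{and}\quad a_2 \mbox{ reports } \langle U, Y' \setminus U, X'\rangle.
\]
By Lemma~\ref{lem:split}, $a_1$ receives some item $g \in U$ and some set $X_0 \subseteq U'$ with $|X_0| \ge m/160$.

We now have large sets $X_0 \subseteq X \cap X'$ and $Y_0 = Y \cap Y'$, and an item $g \in X \cap Y'$.
At the first displayed profile, $a_2$ obtains $Y' \supseteq Y_0 \cup \{g\}$ against a report with head $X$.
At the second, $a_1$ obtains a superset of $X_0 \cup \{g\}$ against a report with head $Y'$.
Define
\[
v = \langle X_0, \{g\}, X \setminus (X_0 \cup \{g\}), Y\rangle, \qquad
q = \langle Y_0, \{g\}, Y' \setminus (Y_0 \cup \{g\}), X'\rangle.
\]
Lemma~\ref{lem:take}, applied to $(X, Y)$ with holder $a_1$, shows that $a_2$ can obtain a superset of $Y_0 \cup \{g\}$ against $v$.
Applied to $(X', Y')$ with holder $a_2$, it shows that $a_1$ can obtain a superset of $X_0 \cup \{g\}$ against $q$.
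These two sets are heads of $q$ and $v$, respectively.
By (P1), both agents receive $g$ at the profile $(v, q)$, which is impossible.

The envy therefore exceeds $\frac 1{20} \ge \alpha m/3200$ at some profile.
An EF$d$ allocation has envy at most $d\alpha$, so guaranteeing EF$d$ requires $d > m/3200$.
Given $k$, take $m$ to be the largest multiple of $160$ with $4^m \le k$.
\end{proof}

\section{Conclusion}
\label{sec:concl}
We asked what happens to fair allocation with few types of agents when each agent's type is private.
With two normalized types, a deterministic truthful mechanism can keep EF1 but loses a factor $\Theta(n)$ in welfare.
With $k$ normalized types and two agents, Theorems~\ref{thm:norm} and~\ref{thm:lower} determine the worst-case envy of complete allocations as $\Theta(\alpha\log k)$.
In particular, when all items are small, a catalogue must be exponentially large in $1/\alpha$ to force constant envy, and such catalogues exist.
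We made no attempt to optimize the constants, which are large.

Two gaps remain.
For EF$d$ with two agents, we only place the best $d$ between $\Omega(\log k)$ and $O(\log^2 k)$; the extra factor comes from the different scales of the types.
For three or more agents, we obtain near-proportionality with complete allocations and small envy with partial ones, and our lower bound in Section~\ref{sec:lower} does not apply.
We do not know whether complete allocations with envy $\alpha \cdot \mathrm{polylog}(k)$ can be achieved truthfully, even for $n = 3$.
It would also be interesting to find the smallest $k$ at which truthfulness and EF1 become incompatible; by Theorem~\ref{thm:two}, it is at least three.

\end{document}
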